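# INITIALIZATION SELECTS THE RATE OF BFGS AT EVERY SMOOTH NONDEGENERATE MINIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quasi-Newton method learns the curvature of its objective, so it might be expected to forget where it started. Recent work found exceptions for BFGS, but only on a nonsmooth loss and from isolated, unstable initial points. We prove that initialization selects the asymptotic rate at every smooth nondegenerate minimizer, in every dimension $d\ge2$, on sets of positive Lebesgue measure. There is an infinite hierarchy of such sets. On each of them, standard Wolfe searches accept every unit step, and the error after $k$ steps is $\exp(-(\kappa+o(1))k^2)$. The constant $\kappa$ has a continuous distribution, even when the initial matrix is fixed and only the starting point is random. The proof reduces BFGS to a reversible recurrence for interlacing spectra that does not depend on the objective. We construct elliptic periodic orbits of this recurrence, surround them with invariant tori, and transfer the tori to actual BFGS runs.

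## 1 INTRODUCTION

The local theory of BFGS consists mainly of upper bounds. Near a nondegenerate minimizer the unit step is accepted and convergence is superlinear (Broyden et al., 1973; Dennis & Moré, 1974), with explicit estimates (Rodomanov & Nesterov, 2021; Jin & Mokhtari, 2023). These results do not say whether two runs on one problem eventually converge at the same speed.

Anonymous (2027) showed that they need not. On a regularized pinball loss, infinitely many starting points generate different recurring line-search traces, with different linear rates. Each of these points is a repelling point of an invariant line, and nearby runs are guaranteed to follow it only for a finite time. That paper also reports experiments suggesting a broader effect, with smooth losses and strong Wolfe searches. It leaves open whether the asymptotic rate can depend on initialization with positive probability, and whether the kink is needed.

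We answer both questions for full BFGS. The dependence occurs on sets of positive measure, and it requires neither a kink nor a specially designed objective. All our runs have the same line-search trace. What they remember is the pattern in which the matrix error is removed.

The contributions are as follows.

- **Positive-volume regime hierarchy.** At every smooth nondegenerate minimizer in dimension $d\ge2$, infinitely many disjoint intervals of exact rates are attained on sets of initial data of positive measure. Within each set, the starting point alone selects among a continuum of rates.
- **Sweep-to-rate calculus.** We identify a reversible map that governs the spectrum of the matrix error. We compute its return map along orbits in which one eigenvalue at a time sweeps past all the others.
- **Infinite-horizon persistence.** We show that sweeps near the slowest one carry invariant tori of positive total measure. A positive measure of actual BFGS runs follows these tori for all time.

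## 2 RELATED WORK

**Initialization and asymptotic rates.** The closest work is Anonymous (2027), which builds on the scalar analysis of Lewis & Overton (2013). Chen (2026) constructs nonsmooth objectives on which an open set of BFGS runs shares one slow linear rate. For steepest descent on quadratics, dependence of the rate on the starting point is classical (Akaike, 1959; Forsythe, 1968). The idea of following a renormalized spectral measure comes from that work. Li et al. (2026) prove lower rate bounds on positive-measure sets for the Barzilai–Borwein method.

**Superlinear convergence of BFGS.** Jin et al. (2024) extend the explicit upper bounds to arbitrary starts with an Armijo–Wolfe search. Powell (1986) studies the transient behavior of unit steps on planar quadratics. Liu et al. (2026) and Xu & Hu (2026) refute proposed rate estimates for exact line search by building an objective around one trajectory. Here the objective is arbitrary, and exact rates are obtained on sets of positive measure.

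**Reversible dynamics.** The one deep result we use is the Kolmogorov–Arnold–Moser (KAM) theorem for reversible maps (Sevryuk, 1995; see also Broer et al., 1996). Finding elliptic orbits by rescaling a return map near a fold is an established technique (Duarte, 1994). Our equations for polynomial roots resemble those of discrete-time particle systems (Nijhoff et al., 1996).

## 3 THEORY: POSITIVE-VOLUME REGIMES AT SMOOTH MINIMIZERS

This section fixes the setting, identifies the limiting dynamics, and states the main theorem. Section 4 gives the three steps of its proof, and Appendices A–E contain the details.

### 3.1 PRELIMINARIES AND NOTATION

Let $d\ge2$ and $n=d-1$. Throughout, $F:\mathbb R^d\to\mathbb R$ has a Lipschitz Hessian near a point $\theta^\star$ with $\nabla F(\theta^\star)=0$ and $\nabla^2F(\theta^\star)\succ0$. Put $H^\star=\nabla^2F(\theta^\star)^{-1}$. A unit BFGS step is

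$$s=-H\nabla F(\theta),\qquad \theta_+=\theta+s,\qquad y=\nabla F(\theta_+)-\nabla F(\theta),$$

$$H_+=\Big(I-\frac{sy^\top}{s^\top y}\Big)H\Big(I-\frac{ys^\top}{s^\top y}\Big)+\frac{ss^\top}{s^\top y}.$$

Fix $0\le c_1<1/2$ and $0<c_2<1$. The line search may be any rule that tests the unit step first and accepts it whenever

$$F(\theta_+)<F(\theta)+c_1\nabla F(\theta)^\top s,\qquad |\nabla F(\theta_+)^\top s|<c_2|\nabla F(\theta)^\top s|. \tag{1}$$

This includes the usual backtracking, weak Wolfe, and strong Wolfe searches. A run has *rate* $\kappa$ if

$$\lim_{k\to\infty}k^{-2}\log\|\theta_k-\theta^\star\|=-\kappa .$$

If all unit steps are accepted, such a run needs $(1+o(1))\sqrt{\log(1/\epsilon)/\kappa}$ evaluations to reach accuracy $\epsilon$.

By affine invariance, we may assume $\theta^\star=0$ and $H^\star=I$ in the analysis. Write

$$E=I-H,\qquad v=\theta/\|\theta\|,\qquad P=I-vv^\top .$$

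### 3.2 OBJECTIVE-FREE SPECTRAL DYNAMICS

When $\|\theta\|\ll\|E\|\ll1$, the leading part of a unit step is

$$\theta_+=E\theta,\qquad E_+=PEP. \tag{2}$$

Suppose that $E$ has eigenvalues $\lambda^0_1,\dots,\lambda^0_n,0$, and that its compression to $v^\perp$ has eigenvalues $\lambda^1_1,\dots,\lambda^1_n$. Let $\mathcal S$ be the set of pairs $(\lambda^0,\lambda^1)$ with

$$\lambda^0_1>\lambda^1_1>\lambda^0_2>\cdots>\lambda^0_n>\lambda^1_n>0,$$

and write $p_k(z)=\prod_{l=1}^n(z-\lambda^k_l)$.

**Proposition 3.1** (Reversible spectral recurrence). *The step (2) induces an analytic diffeomorphism $\Phi:(\lambda^0,\lambda^1)\mapsto(\lambda^1,\lambda^2)$ of $\mathcal S$, given by*

$$\beta\,p_2(z)=(z^2-az+a^2)\,p_1(z)-z^2p_0(z),\qquad a=\sum_l(\lambda^0_l-\lambda^1_l), \tag{3}$$

*where $\beta>0$ makes $p_2$ monic. The map $\Phi$ commutes with scaling. It satisfies $\Phi R\Phi=R$, where $R(\lambda^0,\lambda^1)=(1/\lambda^1,1/\lambda^0)$, with each list reordered.*

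Define the scale, shape, and one-step gain by

$$\tau=\frac1n\sum_l\log\lambda^0_l,\qquad \sigma=(\log\lambda^0-\tau,\ \log\lambda^1-\tau),\qquad \varphi(\sigma)=\frac1n\sum_l\log\frac{\lambda^0_l}{\lambda^1_l}>0 .$$

The shapes form an open convex set $\Sigma$ of dimension $2n-1$, on which $\Phi$ and $R$ act.

*Remark 3.2 (From shapes to rates).* Each step lowers $\tau$ by $\varphi(\sigma)$. While the shape stays in a compact set, each step also changes $\log\|\theta\|$ by $\tau+O(1)$. The rate is then half the time average of $\varphi$.

### 3.3 INFINITE HIERARCHY OF POSITIVE-VOLUME REGIMES

For $m\ge1$, put $T=2nm$ and

$$\Delta(u)=(T+1)\log(1+e^u)-\frac T2u .$$

This function has its minimum $\Delta_m$ at $u_*=\log\frac{T}{T+2}$. Define

$$\kappa_m=\frac{\Delta_m}{2nT}=\frac{\log2}{2n}\Big(1+\frac1T\Big)-\frac1{4nT(T+1)}+O(T^{-4}),\qquad I_m=[\kappa_m,\ \kappa_m+T^{-3}].$$

Since $\kappa_m-\kappa_{m+1}=T^{-2}\log2+O(T^{-3})$, these intervals are pairwise disjoint for large $m$.

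**Theorem 3.3** (Initialization selects the rate). *There is $m_0$, depending only on $d$, such that the following holds for every objective and line search in Section 3.1. For each $m\ge m_0$, every neighborhood of $(\theta^\star,H^\star)$ contains a compact set $\Omega_m$ of initial pairs $(\theta_0,H_0)$, of positive Lebesgue measure, with these properties.*

1. *Every run from $\Omega_m$ accepts all unit steps and has a rate $\kappa(\theta_0,H_0)\in I_m$. Moreover, $k^{-1}\log\|H_k-H^\star\|\to-2\kappa(\theta_0,H_0)$.*
2. *For every fixed $H_0$ and every null set $Z\subset\mathbb R$, the set of $\theta_0$ with $(\theta_0,H_0)\in\Omega_m$ and $\kappa(\theta_0,H_0)\in Z$ is null.*

*If $d=2$, then in addition every nonempty open subinterval of $(\frac12\log2,\infty)$ contains the rates of a nonempty open set of initial pairs.*

*Remark 3.4 (Scope).* The intervals $I_m$ do not depend on the objective or the line search. Property 2 implies that no single rate has positive mass within $\Omega_m$. The same proof covers DFP and every fixed member of the Broyden class (Appendix D).

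**Corollary 3.5** (Parameter initialization alone). *Let $d\ge2$.*

1. *Draw $\theta_0$ from a density that is positive near $\theta^\star$. For every $F$ there is a positive-measure set of matrices $H_0$ such that, conditionally on an event of positive probability, the rate exists and has a density. With $H_0=I$, the same holds for $F(\theta)=\frac12\theta^\top G\theta$ for a positive-measure set of matrices $G\succ0$.*
2. *For every $M>1$ there are a strongly convex quadratic on $\mathbb R^d$ and two nonempty open cones of starting points with the following property. With $H_0=I$, every run from the first cone needs at least $M$ times as many evaluations as every run from the second, asymptotically as $\epsilon\to0$.*

## 4 SWEEP-TO-RATE CALCULUS

### 4.1 ONE SWEEP DETERMINES THE RETURN MAP

Let $n\ge2$. In a *sweep*, the largest eigenvalue is roughly halved at each of $T$ steps while the others barely move. It passes below all of them, and the next eigenvalue then takes over. Use the following coordinates on $\mathcal S$:

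$$u_l=\log\Big(\frac{\lambda^0_l}{\lambda^1_l}-1\Big),\qquad x_1=\log\lambda^0_1,\qquad x_n=\log\lambda^1_n,\qquad x_l=\tfrac12\log(\lambda^0_l\lambda^1_l)\quad(1<l<n).$$

The reversal $R$ becomes the linear map $(x_l,u_l)\mapsto(-x_{n+1-l},u_{n+1-l})$. Put

$$x_l^*=-(l-1)\frac{\Delta_m}n,\qquad u_l^*=u_*-(T-1)(l-1)(n-l)\frac{\Delta_m}n .$$

**Proposition 4.1** (Sweep map). *For large $m$, the map $\Phi^T$ extends holomorphically to the complex polydisc of radius $T^{-3/2}$ about $(x^*,u^*)$. Up to a uniform error $O(2^{-m})$, it is given there by*

$$\begin{aligned}
\tilde x_{l-1}&=x_l, & \tilde u_{l-1}&=u_l+(T-1)(2x_l-x_1-\tilde x_n)\qquad(2\le l\le n),\\
\tilde x_n&=x_1-\Delta(u_1), & \tilde u_n&=u_1 .
\end{aligned} \tag{4}$$

*Remark 4.2 (Why slow sweeps can be stable).* Substitution shows that (4) fixes $(x^*,u^*)$ up to a translation of $x$, which is a scaling of the spectra. Position errors feed back into later positions with gain $(T-1)\Delta'(u_1)$. This gain is typically of order $T^2$. It vanishes at the slowest sweep $u_1=u_*$, and small positive values of it produce oscillation instead of growth.

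### 4.2 STABILITY AND INFINITE-HORIZON PERSISTENCE

Call a compact set $K\subset\Sigma$ *tame* if its forward orbit has compact closure in $\Sigma$ and, for some $C$, all $\sigma,\sigma'\in K$ and all $k\ge0$,

$$|\Phi^k\sigma-\Phi^k\sigma'|\le C(1+k)|\sigma-\sigma'|,\qquad \|(D\Phi^k(\sigma))^{\pm1}\|\le C(1+k). \tag{5}$$

**Proposition 4.3** (Tame sets with varying rate). *Let $n\ge1$ and let $m$ be large. There are a closed ball $B\subset\Sigma$, a tame set $K\subset B$ of positive measure, and $\Gamma\in C^1(B)$ such that*

$$\lim_{k\to\infty}\frac1{2k}\sum_{j<k}\varphi(\Phi^j\sigma)=\Gamma(\sigma)\in I_m\qquad(\sigma\in K).$$

*For some $l$, the derivative $\partial\Gamma/\partial\log\lambda^1_l$ has no zero in $B$.*

To return to BFGS, we allow the smallest eigenvalue of $E$ to be nonzero and write it as $\nu e^{3\tau/2}$. Let $\rho=\log\|\theta\|$. Let $Q$ be the orthogonal eigenvector matrix of $E$, with signs chosen so that $Q^\top v$ has positive entries. Then $\sigma$ and $f=(\tau,\rho,Q,\nu)$ are smooth coordinates on an open set of pairs $(\theta,H)$ (Appendix A). Define

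$$\mathcal F_\delta=\{f:\ |\tau-\log\delta|\le1,\ \ |\rho-3\log\delta|\le1,\ \ |\nu|\le1\}.$$

**Proposition 4.4** (Transfer to BFGS). *Let $K$ be tame. For all small $\delta$ there is a map $V$ on $K\times\mathcal F_\delta$, with supremum norm and Lipschitz constant $O(\delta^{1/2})$, such that the BFGS run on $F$ from $(\bar\sigma+V(\bar\sigma,f),f)$ accepts all unit steps and satisfies*

$$\log\|E_k\|=-\sum_{j<k}\varphi(\Phi^j\bar\sigma)+O(1),\qquad \log\frac{\|\theta_{k+1}\|}{\|\theta_k\|}=\log\|E_k\|+O(1)\qquad(k\to\infty). \tag{6}$$

*Remark 4.5 (Comparison with the pinball regimes).* In Anonymous (2027), the set of phases that follow a regime shrinks geometrically with the horizon. Here sensitivity grows only linearly, while the terms omitted from (2) decay geometrically. This is why a set of positive measure survives for all time.

## 5 DISCUSSION AND LIMITATIONS

The results concern full BFGS in exact arithmetic, started near $(\theta^\star,H^\star)$. They do not cover L-BFGS. The sets $\Omega_m$ may be very small, and we make no claim that the hierarchy is visible in floating point.

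For a general objective with $d\ge3$, the rates we construct lie close to $\log2/(2d-2)$. Arbitrarily large cost ratios are proved for every planar objective and for special quadratics in higher dimensions. We do not determine the behavior of almost every run. In particular, it remains open whether every large rate is approached on sets of positive measure when $d\ge3$.

## 6 CONCLUSION

At no smooth nondegenerate minimizer in dimension two or more does BFGS have a single rate for almost every nearby initialization. Even when its matrices converge to the true inverse Hessian, the normalized error can move quasiperiodically forever. The starting point selects this motion, and the motion fixes the leading constant in the evaluation cost.

## AI USE STATEMENT

This manuscript was produced by an AI system. Its proofs have not been machine-checked, and no numerical experiments were run.

# APPENDIX

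## A SPECTRAL COORDINATES AND REVERSIBILITY

**Coordinates.** Let $\mathcal O$ be the open set of pairs $(\theta,E)$ such that $E$ has simple spectrum, $\theta$ is orthogonal to no eigenvector, and the compression of $E$ to $v^\perp$ is positive definite. Write $\lambda_d$ for the smallest eigenvalue of $E$. Cramer's rule gives

$$v^\top(z-E)^{-1}v=\frac{p_1(z)}{(z-\lambda_d)p_0(z)} . \tag{7}$$

The residues are the squared entries of $Q^\top v$. They are all positive exactly when $\lambda^1$ strictly interlaces the spectrum of $E$. Thus, for fixed $E$, the roots $\lambda^1$ parametrize the unit vectors $v$ in each orthant. It follows that $(\sigma,\tau,\rho,Q,\nu)$ are smooth coordinates on $\mathcal O$.

**Proof of Proposition 3.1.** Let $\lambda_d=0$, $a=v^\top Ev>0$, and $b=PEv$. Comparing the traces of $E$ and $PEP$ shows that $a$ agrees with (3). The Schur complement formula and (7) give

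$$\frac{zp_0(z)}{p_1(z)}=z-a-b^\top(z-E_+)^{-1}b .$$

Since $Ev=av+b$ and $E_+v=0$,

$$(Ev)^\top(z-E_+)^{-1}Ev=\frac{a^2}z+z-a-\frac{zp_0(z)}{p_1(z)} .$$

The right side has a pole at every eigenvalue $0,\lambda^1_1,\dots,\lambda^1_n$ of $E_+$. Hence $(\theta_+,E_+)\in\mathcal O$ and $(\lambda^1,\lambda^2)\in\mathcal S$. By (7), the left side equals $\beta p_2/(zp_1)$ with $\beta=\|Ev\|^2$. This proves (3).

Put $p^*(z)=z^np(1/z)$. Equation (3) becomes

$$p_0^*=a^2(z^2-a^{-1}z+a^{-2})p_1^*-\beta z^2p_2^* .$$

After the three polynomials are made monic, this is again (3), because cancellation of the two highest powers of $z$ forces the coefficients. Therefore $\Phi R\Phi=R$, and $R\Phi R$ is an analytic inverse of $\Phi$. Scaling invariance is clear from (2). ∎

**Root equations.** Along an orbit, evaluate (3) at the roots of $p_k$, and compare logarithmic derivatives at $z=0$. This gives

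$$\beta_k\,p_{k+1}(z)=-z^2p_{k-1}(z)\quad\text{at every root $z$ of $p_k$}, \tag{8}$$

$$\Big(\sum_l\lambda^{k-1}_l-\sum_l\lambda^k_l\Big)\Big(\sum_l\frac1{\lambda^{k+1}_l}-\sum_l\frac1{\lambda^k_l}\Big)=1 . \tag{9}$$

Conversely, suppose that these equations hold with $\beta_k\ne0$, all roots nonzero, and the roots of $p_k$ distinct. Then (8) gives $\beta_kp_{k+1}+z^2p_{k-1}=(z^2-az+a')p_k$, where $a$ is the first factor in (9). The second factor equals $a/a'$, so $a'=a^2$. Thus (8) and (9) imply (3).

## B THE SWEEP MAP

We prove Proposition 4.1. Constants depend only on $n$, and all estimates are uniform on the polydisc.

Labels will follow individual roots rather than their rank. The moving root of $p_k$ is $\mu_k$, with $\mu_0=\lambda^0_1$ and $\mu_1=\lambda^1_1$. The resting roots are $\Lambda^k_l$ for $2\le l\le n$, with $\Lambda^0_l=\lambda^0_l$ and $\Lambda^1_l=\lambda^1_l$. Put

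$$\Lambda_l=\Lambda^1_l,\qquad \zeta^k_l=\Lambda^k_l/\Lambda^{k+1}_l-1 .$$

Then $\zeta^0_l=e^{u_l}$ and $\log\Lambda_l=x_l+O(4^{-m})$.

**The reference orbit.** Define approximate values for $1\le k\le T$ by

$$\Big(\frac{\mu_{k-1}}{\mu_k}-1\Big)\Big(\frac{\mu_k}{\mu_{k+1}}-1\Big)=1,\qquad
\frac{\zeta^k_l}{\zeta^{k-1}_l}=\frac{\Lambda_l^2}{\mu_k^2}\cdot\frac{\mu_k-\mu_{k+1}}{\mu_{k-1}-\mu_k}\cdot\frac{\Lambda_l-\mu_{k-1}}{\Lambda_l-\mu_{k+1}} . \tag{10}$$

Let $r=(1+e^{u_1})^{-1}$. Since $T$ is even, the $T+1$ ratios $\mu_{k+1}/\mu_k$ form the palindrome $r,1-r,\dots,1-r,r$. Consequently,

$$\log\mu_{T+1}=x_1-\Delta(u_1),\qquad \mu_j\mu_{T+1-j}=\mu_0\mu_{T+1}. \tag{11}$$

We have $u_1=O(T^{-1})$, $r(1-r)=\frac14+O(T^{-2})$, and $\Delta_m=(T+1)\log2+O(T^{-1})$. With $A_l=(l-1)(T+1)/n$, it follows that

$$\log\mu_k=-k\log2+O(T^{-1}),\qquad \log\Lambda_l=-A_l\log2+O(T^{-1}).$$

Because $T+1\equiv1\pmod n$, each $A_l$ is at distance at least $1/n$ from the integers. The moving root therefore stays separated from the resting roots:

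$$|\Lambda_l-\mu_k|\asymp\max(|\Lambda_l|,|\mu_k|). \tag{12}$$

Also $2m\le A_l\le T+1-2m$, and consecutive resting roots have ratio $O(4^{-m})$.

The second equation in (10) telescopes to

$$\zeta^k_l=\zeta^0_l\,\frac{\Lambda_l^{2k}}{\prod_{j=1}^k\mu_j^2}\cdot\frac{\mu_k-\mu_{k+1}}{\mu_0-\mu_1}\cdot\frac{(\Lambda_l-\mu_0)(\Lambda_l-\mu_1)}{(\Lambda_l-\mu_k)(\Lambda_l-\mu_{k+1})}. \tag{13}$$

At $k=T$, the last two fractions are $\mu_T/\mu_0$ and $(1+O(4^{-m}))\mu_0\mu_1/\Lambda_l^2$. Using (11), we obtain

$$\zeta^T_l=\zeta^0_l\Big(\frac{\Lambda_l^2}{\mu_0\mu_{T+1}}\Big)^{T-1}(1+O(4^{-m})). \tag{14}$$

In particular, $\log\zeta^T_l=u^*_{l-1}+O(T^{-1/2})$.

**The resting roots barely move.** We claim that

$$|\zeta^k_l|\le C\,4^{-m}\,2^{-|k-A_l|}\qquad(0\le k\le T), \tag{15}$$

except at $(l,k)=(n,0)$ and $(l,k)=(2,T)$, where $\zeta^k_l=1+o(1)$.

For $k\in\{0,T\}$, this follows from the values of $u^*_l$. For the other $k$, equations (12) and (13) give

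$$\log_2|\zeta^k_l|=\log_2|\zeta^0_l|+k^2-2kA_l+2\min(k,A_l)+O(1).$$

Hence $\log_2|\zeta^k_l|+|k-A_l|=g(k)+O(1)$, where

$$g(k)=\log_2|\zeta^0_l|+k^2+k-2kA_l+A_l .$$

At the two ends of the range,

$$g(1)=\log_2|\zeta^0_l|-A_l+2,\qquad g(T-1)=\log_2|\zeta^T_l|-(T-A_l)+O(1).$$

Both values are at most $-2m+O(1)$. Since $g$ is convex, (15) follows.

**Comparison with the exact orbit.** We solve (8) and (9) inductively. Assume that the earlier values of $\log\mu$ and $\log\zeta$ are within $2^{-m}$ of the reference values. Let the unknowns $\log\mu_{k+1}$ and $\log\zeta^k_l$ range over a polydisc of small fixed radius about their reference values. Estimates (12) and (15) remain valid there, and $\Lambda^k_l=\Lambda_l(1+O(m4^{-m}))$.

In (9), a resting root contributes $\Lambda^k_l\zeta^{k-1}_l=O(4^{-m}|\mu_k|)$ to the first factor. It contributes $\zeta^k_l/\Lambda^k_l=O(4^{-m}/|\mu_k|)$ to the second. These bounds also hold in the two exceptional cases, because $\Lambda_n/\mu_1$ and $\mu_T/\Lambda_2$ are $O(4^{-m})$. Thus (9) is the first equation of (10), up to a factor $1+O(4^{-m})$.

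Next eliminate $\beta_k$ by dividing (8) at $\Lambda^k_l$ by (8) at $\mu_k$. At a root $z\neq\Lambda^k_j$ of $p_k$, the resting root $j$ contributes the factor

$$\frac{z-\Lambda^{k-1}_j}{z-\Lambda^{k+1}_j}=1+O\Big(\frac{|\Lambda_j|\,(|\zeta^{k-1}_j|+|\zeta^k_j|)}{\max(|z|,|\Lambda_j|)}\Big).$$

This is $1+O(4^{-m})$ unless $(j,k)=(2,T)$. In that case, all other roots are $O(4^{-m}|\Lambda_2|)$, and the factor is $(1+O(4^{-m}))\Lambda^T_2/\Lambda^{T+1}_2$. For $l\ne2$, it cancels between the two equations. For $l=2$, it converts the ratio of displacements

$$\frac{\Lambda^T_2-\Lambda^{T+1}_2}{\Lambda^{T-1}_2-\Lambda^T_2}$$

into $\zeta^T_2/\zeta^{T-1}_2$. In every case, we obtain the second equation of (10), up to a factor $1+O(m4^{-m})$.

The error factors are holomorphic in the unknowns and in the initial data. The unperturbed system (10) gives first $\log\mu_{k+1}$ and then $\log\zeta^k_l$ explicitly. Cauchy's estimates and the contraction principle therefore give an exact solution, holomorphic in the initial data.

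Summing over at most $T$ steps gives errors $O(m^24^{-m})$ in $\log(\mu_k/\mu_{k+1}-1)$. Summing again gives $O(m^34^{-m})$ in $\log\mu_k$, and once more gives $O(m^44^{-m})$ in $\log\zeta^k_l$. This closes the induction.

For real data, the resulting polynomials form the orbit of $\Phi$, by Appendix A. At times $T$ and $T+1$, the roots are ordered as $\Lambda_2>\dots>\Lambda_n>\mu$. Equations (11) and (14), together with the final ratio $r$, now give (4). ∎

## C ELLIPTIC SWEEPS AND INVARIANT TORI

We prove Proposition 4.3.

**The planar case.** If $n=1$, the shape is determined by $r=\lambda^1_1/\lambda^0_1\in(0,1)$, and (9) gives $\Phi(r)=1-r$. Every compact interval $K\subset(0,\frac12)$ is tame, and

$$\Gamma(r)=-\tfrac14\log(r(1-r)). \tag{16}$$

This function maps $(0,\frac12)$ onto $(\frac12\log2,\infty)$ with nonzero derivative, which proves the proposition in this case. From now on, let $n\ge2$.

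**Rescaling.** Put $\alpha=((T-1)\Delta''(u_*))^{-1}\sim4T^{-2}$, and write

$$x_l=x_l^*+\frac{\alpha X_l}{T-1},\qquad u_l=u_l^*+\alpha U_l .$$

Take $X$ modulo constant vectors, so that $(X,U)$ are local coordinates on $\Sigma$. Let $\Psi_m$ denote $\Phi^T$ in these coordinates. Near $u_*$ we have $\Delta'''=O(T)$. By Proposition 4.1, $\Psi_m$ converges uniformly on compact subsets of $\mathbb C^{2n-1}$ to the map $\Psi_\infty$ given by

$$\tilde X_{l-1}=X_l,\quad \tilde X_n=X_1-\tfrac12U_1^2,\quad \tilde U_{l-1}=U_l+2X_l-X_1-\tilde X_n,\quad \tilde U_n=U_1 .$$

All these maps are reversed by the same linear involution $R$. The limit has a curve of fixed points in $\operatorname{Fix}R$, namely

$$X_l=-\frac{(l-1)q^2}{2n},\qquad U_l=q-\frac{(l-1)(n-l)q^2}{2n}\qquad(q\in\mathbb R). \tag{17}$$

**Multipliers.** Linearize at (17), before taking the quotient. Let $X(j)$ and $U(j)$ be the first components of a perturbation after $j$ returns. Then

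$$X(j+n)=X(j)-qU(j),\qquad U(j)-U(j-n)=\sum_{i=1}^{n-1}\big(2X(j)-X(j-i)-X(j+i)\big).$$

For $q\ne0$, the sequence $X(j)$ determines the perturbation. Eliminating $U$ gives a recurrence of order $2n$, with characteristic equation

$$\xi^n-2+\xi^{-n}=q\sum_{i=1}^{n-1}(\xi^i-2+\xi^{-i}).$$

The quotient removes one factor $\xi-1$. The remaining multipliers are $1$ and the $2n-2$ solutions of

$$S(\xi)=q,\qquad S=\frac{W_n}{W_1+\dots+W_{n-1}},\qquad W_i(\xi)=\frac{\xi^i-2+\xi^{-i}}{\xi-2+\xi^{-1}} .$$

On the unit circle, $W_i(e^{\mathrm i\omega})=\sin^2(i\omega/2)/\sin^2(\omega/2)$, and $W_1=1$. Thus $S$ is continuous and nonnegative there. It vanishes exactly at the $n-1$ nontrivial $n$th roots of unity. For small $q>0$, there is a solution on each side of each zero, and this accounts for all $2n-2$ solutions. The multipliers are therefore simple and equal to

$$1,\quad e^{\pm\mathrm i\omega_1(q)},\ \dots,\ e^{\pm\mathrm i\omega_{n-1}(q)},\qquad 0<\omega_j(q)<\pi .$$

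**Independence of the frequencies.** We claim that no nontrivial real combination $\sum_jb_j\omega_j(q)$ is constant on an interval. Suppose otherwise, with $b_{j_0}\ne0$, and put $\xi_j=e^{\mathrm i\omega_j}$. The identity $\sum_jb_j\log|\xi_j(q)|=0$ then persists under analytic continuation in $q$.

The rational function $S$ has degree $2n-2$ and simple poles at $0$ and $\infty$. The functions $\xi_j^{\pm1}$ are the branches of its inverse. Join a value of $\xi_{j_0}$ to $\infty$ by a path that avoids the poles and the finitely many preimages of critical values. Continue all branches along the image of this path under $S$.

Then $q\to\infty$, $\xi_{j_0}\to\infty$, and $\xi_{j_0}^{-1}\to0$. Because the poles at $0$ and $\infty$ are simple, every other branch tends to a finite nonzero pole. Hence $\sum_jb_j\log|\xi_j|$ is unbounded, a contradiction.

The analytic functions $\omega_1',\dots,\omega_{n-1}'$ are thus linearly independent. Fix a small $q_0>0$ at which their Wronskian is nonzero.

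**Persistence for large $m$.** Both $R$ and $\Psi_mR$ are involutions. At the point (17) with $q=q_0$, the derivatives of $R$ and $\Psi_\infty R$ fix the tangent to the curve. They also exchange the eigenlines of $\xi_j$ and $\xi_j^{-1}$. The two fixed manifolds therefore have dimension $n$.

The intersection of their tangent spaces lies in $\ker(D\Psi_\infty-I)$, which has dimension $1=n+n-(2n-1)$. The manifolds thus meet transversally. Fixed manifolds of analytic involutions vary continuously with the involution. Hence, for large $m$, the map $\Psi_m$ has an analytic curve $\gamma_m(q)\subset\operatorname{Fix}R$ of fixed points, parametrized by $q=U_1$. This curve converges to (17) on a complex neighborhood of $q_0$.

Its multipliers remain simple, and they are invariant under $\xi\mapsto1/\bar\xi$ by reversibility. They therefore stay on the unit circle. We again denote their arguments by $\omega_j(q)$. The Wronskian remains nonzero, so the curve $\omega(q)$ lies in no affine hyperplane.

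Let $\varphi_T=\sum_{k<T}\varphi\circ\Phi^k$. At a fixed shape, every $x_l$ drops by $\varphi_T$ in one return. By (4), these $n$ drops add up to $\Delta(u_1)+O(2^{-m})$. Thus

$$\frac{\varphi_T(\gamma_m(q))}{2T}=\kappa_m+\frac{\alpha\,(q^2+o(1))}{4nT(T-1)}, \tag{18}$$

uniformly for complex $q$ near $q_0$. For large $m$ and real $q$ near $q_0$, this function takes values in the interior of $I_m$ and has positive derivative. Fix such an $m$.

**Invariant tori.** We use the following case of the reversible KAM theorem for maps under Rüssmann's nondegeneracy condition.

**Theorem C.1** (Sevryuk, 1995). *Let $\mathcal D\subset\mathbb R^n$ be a closed ball. Let $\omega$ be a real-analytic map from a neighborhood of $\mathcal D$ to $\mathbb R^{n-1}$, with $\omega(\mathcal D)$ in no affine hyperplane. Let $\Xi_\varepsilon$ be real-analytic maps reversed by $(\vartheta,Y)\mapsto(-\vartheta,Y)$. Suppose that, as $\varepsilon\to0$, they converge to $(\vartheta,Y)\mapsto(\vartheta+\omega(Y),Y)$ uniformly on a fixed complex neighborhood of $\mathbb T^{n-1}\times\mathcal D$.*

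*Then, for small $\varepsilon$, there are a compact set $\mathcal G\subset\operatorname{int}\mathcal D$ of positive measure, a $C^1$ map $\hat\omega$ on $\mathcal D$, and a $C^1$ embedding $h$ of $\mathbb T^{n-1}\times\mathcal D$, such that*

$$\Xi_\varepsilon(h(\vartheta,Y))=h(\vartheta+\hat\omega(Y),Y)\qquad(Y\in\mathcal G). \tag{19}$$

*These rotations are Diophantine, and $h$ tends to the identity in $C^1$ as $\varepsilon\to0$.*

Here $h$ and $\hat\omega$ are extensions of the Whitney-smooth family of tori and of its frequencies.

Choose eigenvectors $e_j(q)$ of $D\Psi_m(\gamma_m(q))$, analytic in $q$, with phases normalized so that $Re_j=\bar e_j$. Write nearby points as

$$\gamma_m(q)+\sum_j\big(z_je_j(q)+\bar z_j\bar e_j(q)\big).$$

In these coordinates, $R$ conjugates $z$, and

$$\Psi_m(q,z)=\big(q,(e^{\mathrm i\omega_j(q)}z_j)_j\big)+O(|z|^2).$$

Substitute $z_j=\varepsilon J_je^{\mathrm i\vartheta_j}$, with $Y=(q,J)$ in a small ball about $(q_0,1,\dots,1)$. The map becomes an analytic $O(\varepsilon)$ perturbation of $(\vartheta,Y)\mapsto(\vartheta+\omega(q),Y)$, reversed by $\vartheta\mapsto-\vartheta$. Theorem C.1 applies.

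Replace $\mathcal G$ by the support of Lebesgue measure restricted to it, and put $K_0=h(\mathbb T^{n-1}\times\mathcal G)$. This compact set is invariant under $\Phi^T$, and it has positive measure in every neighborhood of each of its points.

The first bound in (5) follows from (19), because $h$ is bi-Lipschitz. The iterates of (19) can be differentiated at density points of $\mathcal G$, and the resulting identities extend to all of $\mathcal G$ by continuity. They show that $D\Psi_m^j$ is a shear of size $O(1+j)$, up to bounded changes of basis. Thus $K_0$ is tame, and so is $\Phi K_0$.

**The rate function.** With normalized Haar measure on the torus, define

$$\Gamma(h(\vartheta,Y))=\frac1{2T}\int\varphi_T(h(\vartheta',Y))\,d\vartheta' .$$

By unique ergodicity, $\Gamma$ is the required time average on $K_0$. As $\varepsilon\to0$, the function $\Gamma\circ h$ converges in $C^1$ to (18). For small $\varepsilon$, therefore, $\Gamma$ takes values in $I_m$ and $d\Gamma\neq0$.

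Fix $\sigma\in K_0$. Regard $\Gamma$ as a scale-invariant function of $(\lambda^0,\lambda^1)$, and regard $\Gamma^+=\Gamma\circ\Phi^{-1}$ as a function of $(\lambda^1,\lambda^2)$. The latter is the time average on $\Phi K_0$.

Suppose that both $\partial\Gamma/\partial\lambda^1$ at $\sigma$ and $\partial\Gamma^+/\partial\lambda^2$ at $\Phi\sigma$ vanish. The chain rule then gives $\partial\Gamma/\partial\lambda^0=0$ at $\sigma$, contradicting $d\Gamma\ne0$. So one of $(K_0,\Gamma)$ and $(\Phi K_0,\Gamma^+)$ has, at some point, a nonzero derivative with respect to its second spectrum. Intersecting that set with a small closed ball $B$ about this point gives $K$. ∎

## D INFINITE-HORIZON TRANSFER

We prove Proposition 4.4 by the Lyapunov–Perron method. Let $\mathcal N\subset\Sigma$ be a compact neighborhood of the closure of the forward orbit of $K$. Constants may depend on $\mathcal N$, $K$, and $F$.

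**One BFGS step.** Consider states with $\sigma\in\mathcal N$, $|\nu|\le1$, $\rho\le2\tau$, and $\tau$ sufficiently negative. The remainder $b(\theta)=\nabla F(\theta)-\theta$ satisfies $b=O(\|\theta\|^2)$ and $Db=O(\|\theta\|)$. For a unit step,

$$\theta_+=E\theta-Hb(\theta),\qquad y-s=b(\theta_+)-b(\theta).$$

Hence $s/\|\theta\|=-v+O(e^\tau)$ and $(y-s)/\|\theta\|=O(e^{2\tau})$.

After division by $\|\theta\|^2$, the quantities $F(\theta_+)-F(\theta)$, $\nabla F(\theta)^\top s$, and $\nabla F(\theta_+)^\top s$ tend uniformly to $-\frac12$, $-1$, and $0$ as $\tau\to-\infty$. So (1) holds, and the unit step is accepted.

The matrix update is a smooth function of $(H,s/\|\theta\|,y/\|\theta\|)$. When $y=s$, it compresses $E$ to $s^\perp$. With $\hat E=e^{-\tau}E$, we obtain

$$e^{-\tau-\rho}\theta_+=\hat Ev+O(e^\tau),\qquad e^{-\tau}E_+=P\hat EP+O(e^\tau). \tag{20}$$

By the bound on $Db$, the first derivatives of these errors in $(\sigma,f)$ obey the same estimates.

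A fixed member of the Broyden class changes $H_+$ by a bounded multiple of $(y^\top Hy)ww^\top$, where $w=s/(s^\top y)-Hy/(y^\top Hy)$. This term is $O(e^{2\tau})$, so (20) holds for those updates too.

The matrix $P\hat EP$ has a simple zero eigenvalue, uniformly separated from its other eigenvalues. The smallest eigenvalue of $E_+$ is therefore $O(e^{2\tau})$. Also, $\hat E$ differs by $O(e^{\tau/2})$ from its value at $\nu=0$. At $\nu=0$, the leading terms of (20) lie in a compact subset of $\mathcal O$. In coordinates, the step is thus

$$\begin{gathered}
\sigma_+=\Phi(\sigma)+\mathsf e,\qquad \tau_+=\tau-\varphi(\sigma)+\mathsf e,\qquad \rho_+=\rho+\tau+\psi(\sigma)+\mathsf e,\\
Q_+=Q\,\Theta(\sigma)+\mathsf e,\qquad \nu_+=\mathsf e .
\end{gathered} \tag{21}$$

Here $\psi$ and $\Theta$ are smooth, $\Theta$ is orthogonal, and each $\mathsf e$ is $O(e^{\tau/2})$ together with its first derivatives.

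**Solving forward for $f$.** Let $\eta=\frac18\min_{\mathcal N}\varphi>0$. Given any sequence $\sigma_k\in\mathcal N$ and any $f_0\in\mathcal F_\delta$, solve the last four equations of (21) forward. For small $\delta$, induction gives

$$\tau_k\le\tau_0-4\eta k,\qquad \rho_k\le2\tau_k,\qquad |\nu_k|\le1 .$$

The errors at step $k$ and their Lipschitz constants are therefore $O(\delta^{1/2}e^{-2\eta k})$. Without the errors, these equations are triangular, and each diagonal map is an isometry or zero. The discrete Gronwall inequality gives, for two such solutions,

$$|f_k-f_k'|\le C(1+k)\Big(|f_0-f_0'|+\sum_{j<k}|\sigma_j-\sigma_j'|\Big). \tag{22}$$

**Solving backward for $\sigma$.** Let $\bar\sigma\in K$, $\bar\sigma_k=\Phi^k\bar\sigma$, and $M_k=D\Phi^k(\bar\sigma)$. We seek $\sigma_k=\bar\sigma_k+w_k$ with

$$\|w\|:=\sup_ke^{\eta k}|w_k|\le\delta^{1/4}.$$

For such a sequence, solve for $f_k$ as above. Let $\mathsf e_k$ be the error in the first equation of (21), and set

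$$g_k=\Phi(\bar\sigma_k+w_k)-\Phi(\bar\sigma_k)-D\Phi(\bar\sigma_k)w_k+\mathsf e_k,\qquad (\mathcal Tw)_k=-\sum_{j\ge k}M_kM_{j+1}^{-1}g_j .$$

A fixed point of $\mathcal T$ satisfies $w_{k+1}=D\Phi(\bar\sigma_k)w_k+g_k$. It therefore gives a solution of (21), that is, an actual BFGS run.

By Taylor's theorem, (5), and (22), the following bounds hold up to a fixed polynomial factor in $k$.

- The size of $g_k$ is $O(\delta^{1/2}e^{-2\eta k})$.
- Its Lipschitz constant in $(\bar\sigma,f_0)$ is $O(\delta^{1/2}e^{-2\eta k})$.
- Its Lipschitz constant in $w$ is $O(\delta^{1/4}e^{-2\eta k})$.

The matrices $M_k^{\pm1}$ have polynomially bounded norms by (5). Telescoping the matrix products shows that their Lipschitz constants on $K$ are also polynomially bounded.

The spare factor $e^{-\eta k}$ absorbs all these polynomials. Thus $\|\mathcal Tw\|=O(\delta^{1/2})$. Moreover, $\mathcal T$ has Lipschitz constant $O(\delta^{1/4})$ in $w$ and $O(\delta^{1/2})$ in $(\bar\sigma,f_0)$. For small $\delta$, it has a unique fixed point, and $V(\bar\sigma,f_0)=w_0$ satisfies the stated bounds.

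Finally, the sequences $w_k$ and $\mathsf e_k$ are summable, as are the other errors in (21), and $\log\|E_k\|=\tau_k+O(1)$. The equations for $\tau$ and $\rho$ give (6). ∎

## E PROOFS OF THE MAIN RESULTS

**Proof of Theorem 3.3.** Take $B$, $K$, $\Gamma$, and $l$ from Proposition 4.3. With $V$ from Proposition 4.4, define

$$\Omega_m=\{(\bar\sigma+V(\bar\sigma,f),f):\ \bar\sigma\in K,\ f\in\mathcal F_\delta\}.$$

For small $\delta$, this is a bi-Lipschitz image of $K\times\mathcal F_\delta$. It is therefore compact and has positive measure. It shrinks to $(\theta^\star,H^\star)$ as $\delta\to0$. By (6),

$$\log\|E_k\|=-(2\Gamma(\bar\sigma)+o(1))k,\qquad \log\|\theta_k\|=-(\Gamma(\bar\sigma)+o(1))k^2 .$$

This proves property 1, with $\kappa=\Gamma(\bar\sigma)$. In particular, $\kappa$ is continuous on $\Omega_m$.

Now fix $H_0$. This fixes $\lambda^0$, $\tau$, and $\nu$, and leaves finitely many choices of $Q$. For each choice, $(\rho,\log\lambda^1)$ are smooth coordinates for $\theta_0$. Fix all these coordinates except $\log\lambda^1_l$. Then $f$ is constant, and the shape moves along a straight line with unit direction $e$.

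Suppose that two points of $\Omega_m$ on this line differ by $te$. Their reference shapes satisfy

$$\bar\sigma-\bar\sigma'=te+O(\delta^{1/2}|t|).$$

The derivative $\partial_e\Gamma$ has constant sign and is bounded away from zero on the convex set $B$. For small $\delta$, it follows that $|\Gamma(\bar\sigma)-\Gamma(\bar\sigma')|\ge c|t|$ for some $c>0$.

On each such line, the rate is thus injective with a Lipschitz inverse, so the preimage of a null set is null. Enlarging $Z$ to a Borel null set and applying Fubini's theorem proves property 2.

If $d=2$, use (16) to choose a nondegenerate compact interval $K$ whose image under $\Gamma$ lies in the prescribed interval of rates. Since $V$ is continuous and small, the intermediate value theorem shows that the corresponding set of initial data contains $K'\times\mathcal F_\delta$ for a slightly smaller interval $K'$. It therefore has nonempty interior. ∎

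**Proof of Corollary 3.5.** Choose $\Omega_m$ inside a neighborhood where the density of $\theta_0$ is positive. By Fubini's theorem, its slice at $H_0$ has positive measure for a positive-measure set of $H_0$. Conditionally on $\theta_0$ lying in that slice, the rate has a density by property 2. For $F=\frac12\theta^\top G\theta$ and $H_0=I$, the substitution $\theta\mapsto G^{1/2}\theta$ gives the objective $\frac12\|\theta\|^2$ with initial matrix $G$. This proves part 1.

For part 2, first let $d=2$ and $F=\frac12\|\theta\|^2$. By (16), choose intervals $K_1$ and $K_2$ with $\min_{K_2}\Gamma>M^2\max_{K_1}\Gamma$. Apply the planar argument to both, with the same $\delta$ and with $H_0=\operatorname{diag}(1-\delta,1)$. Unit steps and the tests (1) are homogeneous in $\theta$. We obtain two open cones on which the rates differ by a factor greater than $M^2$. The evaluation counts then differ asymptotically by a factor greater than $M$.

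In dimension $d$, take $G=\operatorname{diag}(1-\delta,1,\dots,1)$ and $H_0=I$. Each run stays in the plane spanned by the two spectral components of $\theta_0$, and it coincides with the planar run determined by their lengths. The two planar cones therefore give open cones in $\mathbb R^d$. ∎
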